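\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bw}{\boldsymbol{\omega}}
\newcommand{\nm}[1]{\Vert #1\Vert}

\title{The Minimum Column Weight for Compressed Sensing\\ by Basis Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many nonzero entries per column an $m\times n$ matrix needs if basis pursuit is to recover all $k$-sparse vectors robustly. Write $n=m(m/k)^\gamma$, and suppose that $n\le m^2$ and that $m/k$ is large. We prove that the minimum column weight is $(3+o(1))\gamma$ as $\gamma$ grows. The lower bound holds for all real matrices, and binary matrices attain it. Since weight $(2+o(1))\gamma$ suffices for an unrestricted decoder, at a fixed column weight basis pursuit needs polynomially more measurements than the best decoder, however the matrix is designed. For binary matrices of girth at least six and column weight $d$ we obtain an exact answer: at each integer $1\le\gamma<(d-2)/2$, the best possible null space constant is $\gamma/(d-2-2\gamma)$, up to logarithmic factors in $n$. These results supply a necessary condition on the column weight, as asked for by Lotfi and Vidyasagar.
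\end{abstract}

\section{Introduction}

In compressed sensing, a vector $x\in\R^n$ with at most $k$ significant components is to be reconstructed from $m<n$ noisy linear measurements $y\approx Ax$. The standard decoder is basis pursuit \cite{CDS}. Given a bound $\nm{y-Ax}_1\le\delta$ on the noise, it returns
\begin{equation}\label{eq:bp}
\hat x\in\operatorname*{arg\,min}_z\ \nm{z}_1\quad\text{subject to}\quad\nm{y-Az}_1\le\delta .
\end{equation}
We measure noise in the $\ell_1$-norm, as is usual for sparse matrices. The cost of storing and applying $A$ is governed by its \emph{column weight} $d$, the number of nonzero entries per column.

Lotfi and Vidyasagar \cite{LV}, building on \cite{LX}, showed that a binary matrix of column weight $d$ and girth six achieves robust recovery whenever $k<d$. They also showed that array code matrices have nearly the fewest rows among matrices that pass their test. The test is only sufficient, and in their final section they ask for a lower bound on $d$ that follows from robust recovery itself.

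Expander graphs show that no growing function of $k$ alone can be such a bound. The relevant parameter turns out to be
\begin{equation}\label{eq:gamma}
\gamma=\frac{\log(n/m)}{\log(m/k)},\qquad\text{equivalently}\qquad m=k\,(n/k)^{1/(\gamma+1)} .
\end{equation}
A random binary matrix permits robust recovery by \emph{some} decoder once $d>2\gamma+2$. The best guarantees for basis pursuit require $d$ to be about $3\gamma$. The difference could have been due to the analysis, or to the use of random or binary matrices. We show that it is due to basis pursuit. When $n\le m^2$, as in the girth-six constructions of \cite{LV}, robust recovery by basis pursuit forces
\[
d\ge(3-o(1))\gamma
\]
for every real matrix. Thus at a large fixed column weight basis pursuit needs $k(n/k)^{(3+o(1))/d}$ measurements, while $k(n/k)^{(2+o(1))/d}$ are enough for the best decoder.

The paper is organized as follows. Section~\ref{sec:back} gives definitions and reviews earlier work. In Section~\ref{sec:upper} we construct binary matrices with null space constant essentially $\gamma/(d-2-2\gamma)$ (Theorem~\ref{thm:upper}). Section~\ref{sec:tools} develops two tools for producing null vectors. In Section~\ref{sec:six} they are used to show that, at integer $\gamma$, no binary matrix of girth six has a better constant (Theorem~\ref{thm:six}). Section~\ref{sec:all} contains the lower bound for arbitrary real matrices (Theorem~\ref{thm:all}). Section~\ref{sec:vs} compares basis pursuit with optimal decoding and draws a consequence for low density parity check (LDPC) codes. Section~\ref{sec:disc} lists what remains open.

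\section{Background}\label{sec:back}

Logarithms are to base two, and $[n]=\{1,\dots,n\}$. A column of a binary matrix is identified with the set of rows in which it has a one. The matrix has girth at least six when no two columns share two rows.

\subsection{Robust Recovery and the Null Space Property}

\begin{definition}
A matrix $A$ has the \textbf{robust null space property} of order $k$ with constants $\rho,\tau$ if
\begin{equation}\label{eq:rnsp}
\nm{h_S}_1\le\rho\nm{h_{S^c}}_1+\tau\nm{Ah}_1\qquad\text{for all }h\in\R^n,\ |S|\le k .
\end{equation}
The \textbf{null space constant} $\rho_k(A)\in[0,\infty]$ is the supremum of $\nm{v_S}_1/\nm{v_{S^c}}_1$ over nonzero $v\in\ker A$ and $|S|\le k$.
\end{definition}

Basis pursuit recovers all $k$-sparse vectors from exact data if and only if $\rho_k(A)<1$. If \eqref{eq:rnsp} holds with $\rho<1$, then
\begin{equation}\label{eq:err}
\nm{\hat x-x}_1\le2\,\frac{1+\rho}{1-\rho}\,\sigma_k(x)+\frac{4\tau}{1-\rho}\,\delta ,
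\end{equation}
where $\sigma_k(x)$ is the $\ell_1$-distance from $x$ to the $k$-sparse vectors. Both facts are in \cite[Chapter 4]{FR}. Our general lower bound assumes much less than \eqref{eq:err}.

\begin{definition}
Basis pursuit with $A$ is \textbf{$\Gamma$-robust of order $k$} if, whenever $x$ is $k$-sparse and $\nm{y-Ax}_1\le\delta$, some solution of \eqref{eq:bp} satisfies $\nm{\hat x-x}_1\le\Gamma\delta$.
\end{definition}

This property implies that
\begin{equation}\label{eq:nec}
\nm{x}_1\le\nm{z}_1+\Gamma\nm{A(x-z)}_1\qquad\text{for all $k$-sparse $x$ and all }z .
\end{equation}
Indeed, with $y=Az$ and $\delta=\nm{A(x-z)}_1$ the vector $z$ is feasible, so $\nm{\hat x}_1\le\nm z_1$.

\subsection{Column Weight in Sensing and Coding: A Review}

Berinde et al.\ \cite{BGIKS} proved that adjacency matrices of lossless expanders work with basis pursuit. Feldman et al.\ \cite{FMSSW} showed that expansion by a factor slightly above $2d/3$ suffices for linear programming (LP) decoding of LDPC codes, and Viderman \cite{Vid} extended this to every factor above $2d/3$. Such guarantees transfer to basis pursuit by the work of Dimakis, Smarandache and Vontobel \cite{DSV}. A random matrix expands by about $d-\gamma-1$, so $d>3\gamma+3$ suffices for exact recovery. The leading constant $3$ on the sufficient side is therefore due to these authors.

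On the necessary side, column weight bounds are known for matrices with a restricted isometry property in $\ell_2$ \cite{NN} or in $\ell_1$ \cite{IR}. They hold up to unspecified constants, and they constrain the matrix without reference to the decoder. Vontobel and Koetter \cite{VK} bounded the threshold of LP decoding by the reciprocal of the row weight, which corresponds to $k=O(m/d)$.

The closest relative of our results is the hypergraph Moore bound. It says, roughly, that if every $k$ columns of a binary matrix are independent modulo two, then $d\ge2\gamma+2$. It was conjectured by Feige \cite{Feige}, proved up to logarithmic factors in \cite{GKM,HKM}, and recently proved in full \cite{BKNPW,SH}. Our theorems are its counterpart for basis pursuit, with $3$ in place of $2$. We know of no earlier bound that separates the two exponents.

\section{Robust Null Space Property at Small Column Weight}\label{sec:upper}

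To obtain the exact constant, we replace ordinary expansion by a weighted form that involves sets of all sizes.

\begin{theorem}\label{thm:upper}
Let $d\ge4$, $0<g<(d-2)/2$ and $q=\lfloor m/d\rfloor$. Suppose that $q\ge2k$ and
\begin{equation}\label{eq:size}
n\le4^{-d-5}\,q\,(q/2k)^g .
\end{equation}
Then some $A\in\{0,1\}^{m\times n}$ of column weight $d$ satisfies \eqref{eq:rnsp} with
\[
\rho=\frac{g}{d-2-2g},\qquad\tau=\frac1{d-2-2g}.
\]
If also $n\le q^2/(2d^2)$, then $A$ can be chosen with girth at least six.
\end{theorem}

Note that $\rho<1$ exactly when $d>3g+2$.

\begin{proof}
Take $d$ disjoint groups of $q$ rows. Draw $2n$ independent columns, each with one uniformly random row from each group. Put $L=\lfloor\log(q/k)\rfloor\ge1$. Give an index $s$ the level $i(s)=0$ if $s\le k$, and the level $i(s)=i\ge1$ if $2^{i-1}k<s\le2^ik$. Let $\ell_s=\max\{L-i(s),0\}$.

For a sequence $e_1,\dots,e_r$ of distinct columns, let $t(u)$ be the first index whose column contains the row $u$. A row $u\in e_s$ with $t(u)<s$ is \emph{old}. It is charged $L$ if $t(u)\le k$, and $(\ell_{t(u)}+\ell_s)/2$ otherwise. Let $c_s$ be the total charge of the old rows of $e_s$. We claim that, with probability at least $3/4$, every such sequence satisfies
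\begin{equation}\label{eq:prefix}
\sum_{s\le r}c_s\le\sum_{s\le r}(gL+\ell_s).
\end{equation}
The left side does not depend on the order of the columns within a level.

For $r\le k$, failure means that there are more than $(g+1)r$ old incidences. The probability that this happens for some set of $r$ columns is at most
$(2en/r)^r2^{dr}(r/q)^{(g+1)r}\le5^{-r}$.

For $r>k$, expose the columns in order, and put $i^*=\min\{i(s),L\}$. For the row of $e_s$ in any one group, the conditional expectation of $2^{\text{charge}}$ is at most
\[
1+\frac{k2^L}{q}+\sum_{i=1}^{i^*}\frac{2^{i-1}k}{q}\,2^{L-(i+i^*)/2}\le4 .
\]
Hence $\E\,2^{c_1+\dots+c_r}\le4^{dr}$. Also $2^{\ell_s}\ge q/(4r)$ for $s\le r$, and $2^L\ge q/(2k)$. There are at most $(2en/r)^r8^r$ ways to choose the columns and their levels. By Markov's inequality and \eqref{eq:size}, the failure probability is at most
\[
\bigl[64e\,4^d(n/q)(2k/q)^g\bigr]^r\le5^{-r}.
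\]
Summing over $r$ proves the claim.

If $n\le q^2/(2d^2)$, the expected number of pairs of columns that share two rows is at most $n/2$. With probability at least $1/2$, all such pairs can then be destroyed by deleting $n$ columns. So in either case we obtain $n$ columns that satisfy \eqref{eq:prefix}, with the required girth.

Now let $h\in\R^n$, and order the columns so that $|h_1|\ge|h_2|\ge\cdots$. Every nonzero row $u$ satisfies
\[
|h_{t(u)}|-\sum_{s>t(u):\,u\in e_s}|h_s|\le|(Ah)_u| .
\]
Multiply this by $L$ if $t(u)\le k$ and by $\ell_{t(u)}/2$ otherwise, and sum over $u$. The right side is at most $L\nm{Ah}_1$. For $s\le k$, the coefficient of $|h_s|$ is $dL-2c_s$. For $s>k$ it is $(d-a_s)\ell_s/2-c_s$, where $a_s\le c_s/L$ counts the rows of $e_s$ with $t(u)\le k$. Put $\theta_s=2$ for $s\le k$ and $\theta_s=1+\ell_s/(2L)$ for $s>k$. Then
\[
dL\sum_{s\le k}|h_s|+\frac d2\sum_{s>k}\ell_s|h_s|-\sum_s\theta_s|h_s|c_s\le L\nm{Ah}_1 .
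\]
The sequence $\theta_s|h_s|$ is nonincreasing. By \eqref{eq:prefix} and summation by parts, we may therefore replace $c_s$ by $gL+\ell_s$. The coefficient of $|h_s|$ becomes $(d-2-2g)L$ for $s\le k$. For $s>k$ it becomes at least $-gL+(d-3-g)\ell_s/2\ge-gL$. This proves \eqref{eq:rnsp} for the $k$ largest components, and hence for every $S$.
\end{proof}

\section{Two Tools for Constructing Null Vectors}\label{sec:tools}

We first explain informally where the factor three comes from. Consider about $k$ random columns. They can be given signs and adjusted so that $2\gamma+2$ of the $d$ entries of each column cancel (Lemma~\ref{lem:walk}). This leaves $d-2-2\gamma$ entries per column. Many other columns meet the rows of these leftover entries $\gamma$ times. A suitable average of them removes $\gamma$ leftover entries per unit of $\ell_1$-norm and has almost no effect elsewhere (Lemma~\ref{lem:prod}). The correction is cheaper than the original vector when $d-2-2\gamma<\gamma$.

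The second step works only for typical sets of columns. So we need a signed Moore bound whose dependency is assembled from tuples in an arbitrary prescribed family of density $1/2$. The graph in its proof is a variant of the Kikuchi graphs used in \cite{GKM,HKM}, in which one step carries a whole tuple of columns.

Let $\Omega$ be a finite set. Each $\omega\in\Omega$ has a \emph{label} in $[n]$ and two vectors $\alpha(\omega),\beta(\omega)\in\Z_{\ge0}^m$. For a tuple $\bw$, let $\alpha(\bw)$ and $\beta(\bw)$ be the sums over its entries, and let $\one_{\bw}\in\Z^n$ count its labels.

\begin{lemma}\label{lem:walk}
For integers $a,b\ge1$ and $\eps\in(0,1)$ there is a constant $C$ with the following property. Suppose that no label is used more than $a$ times, and that all $\alpha(\omega),\beta(\omega)$ have $\ell_1$-norm at most $b$. Let $C\le K\le m/2$ and $t=\lceil\log(m/K)\rceil$, and suppose that
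\[
|\Omega|\ge C\,tK\,(m/K)^b .
\]
Then every $\mathcal G\subseteq\Omega^K$ of density at least $1/2$ contains tuples $\bw_1,\dots,\bw_{2t}$ such that
\[
\sum_c(-1)^c\alpha(\bw_c)=\sum_c(-1)^c\beta(\bw_c)=0,\qquad
\Bigl\Vert\sum_c(-1)^c\one_{\bw_c}\Bigr\Vert_1\ge(1-\eps)\,2tK .
\]
\end{lemma}

\begin{proof}
Let $r=\lceil\eps K/16\rceil\le\eps K/8$ and $R=(C_0tK)^r$. The constant $C_0$ is chosen below in terms of $a,b,\eps$, and $C$ is chosen after it. On $s$-tuples with $s\le m$, each of $\alpha,\beta$ takes at most $\binom{m+bs}{bs}\le(2em/s)^{bs}$ values.

Call an $r$-tuple \emph{rich} if at least $R$ tuples in $\Omega^r$ share its value of $\alpha$, and at least $R$ share its value of $\beta$. The fraction of $r$-tuples that are not rich is at most
\[
2R(2em/r)^{br}|\Omega|^{-r}\le2\bigl(C_0(32e/\eps)^b/C\bigr)^r .
\]
A $K$-tuple has at most $2^K\le2^{16r/\eps}$ subtuples of length $r$. So for large $C$, at least $7/8$ of all $K$-tuples have only rich subtuples of length $r$. The expected number of entries of a random $K$-tuple that repeat an earlier label is at most $aK^2/|\Omega|\le r/8$. Hence there is a family $\mathcal G'\subseteq\mathcal G$ of density at least $1/4$ whose members have only rich subtuples and at most $r$ repetitions.

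Form a bipartite multigraph in which each $\bw\in\Omega^K$ is an edge from the left vertex $\alpha(\bw)$ to the right vertex $\beta(\bw)$. Start with the edges in $\mathcal G'$, and repeatedly delete any vertex that has less than $1/8$ of its degree in the full graph. Fewer than $|\Omega|^K/4$ edges are lost, so a nonempty subgraph remains. In this subgraph run two independent random walks of $t$ steps from one fixed vertex. By the Cauchy--Schwarz inequality, they end at the same vertex with probability at least
\begin{equation}\label{eq:collide}
(2em/K)^{-bK}\ge2^{-4bKt}.
\end{equation}

Expose the $2t$ steps in order. Call a step \emph{stale} if at least $r$ of its entries have labels seen in earlier steps. Fix a vertex, $r$ positions, and a rich $r$-tuple $f$. At most a fraction $1/R$ of the edges of the full graph at that vertex have $f$ in those positions, because $f$ can be exchanged for any $r$-tuple with the same sum. At most $2atK$ elements of $\Omega$ have previously seen labels. So, given the past, a step is stale with probability at most
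\[
8\cdot2^K(2atK)^r/R=8\cdot2^K(2a/C_0)^r\le\theta^K ,
\]
where $C_0$ is taken so large that we may choose $\theta^{\eps/2}<2^{-4b-2}$. The probability of more than $\eps t/2$ stale steps is then at most $2^{2t}\theta^{K\eps t/2}$, which is less than \eqref{eq:collide}.

Thus some pair of walks has a common endpoint and at most $\eps t/2$ stale steps. Together they form a closed walk $\bw_1,\dots,\bw_{2t}$. Consecutive edges share left and right vertices alternately, so both alternating sums vanish. At most $\eps tK/2+4tr\le\eps tK$ entries repeat an earlier label. Each of these lowers the $\ell_1$-norm by at most two from its maximum value $2tK$.
\end{proof}

For a map $\phi$ on $\Omega$ and $\mu\in\R^\Omega$, we write $\phi\mu$ for the image of $\mu$, so that $(\phi\mu)(u)=\sum_{\phi(\omega)=u}\mu(\omega)$. Let $P$ be the uniform distribution on $\Omega$. Let $\phi_1,\dots,\phi_s$ be maps on $\Omega$, with distributions $\pi_l=\phi_lP$. For each $l$ draw $K'$ samples from $\pi_l$, all independently, and let $p_l$ be their empirical distribution. Define the random nonnegative vector
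\begin{equation}\label{eq:mu}
\mu(\omega)=P(\omega)\prod_{l=1}^s\frac{p_l(\phi_l(\omega))}{\pi_l(\phi_l(\omega))}.
\end{equation}
For nonempty $L\subseteq[s]$ and a value $\xi$ of $\phi_L=(\phi_l)_{l\in L}$, put $w_L(\xi)=\prod_{l\in L}(K'\pi_l(\xi_l))^{-1}$.

\begin{lemma}\label{lem:prod}
We have $\E\mu=P$, and the following statements hold.
\begin{enumerate}
\item[(a)] For every $f\in\R^\Omega$,
\[
\operatorname{Var}\langle f,\mu\rangle\le\sum_{L\ne\emptyset}\sum_\xi w_L(\xi)\Bigl(\sum_{\phi_L(\omega)=\xi}f(\omega)P(\omega)\Bigr)^2 .
\]
\item[(b)] If a map $\phi$ satisfies $w_L(\xi)P(\phi_L=\xi\mid\phi=u)\le\theta$ for all $L,\xi,u$, then $\E\nm{\phi\mu-\phi P}_1\le\sqrt{2^s\theta}$.
\item[(c)] If that inequality holds for $\phi=\phi_l$ and all $L\not\ni l$, then $\E\nm{\phi_l\mu-p_l}_1\le\sqrt{2^s\theta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $p_l/\pi_l=1+Z_l$ and expand the product. The $Z_l$ are independent and centered, so $\E\mu=P$ and the terms for different $L$ are uncorrelated. The covariance matrix of $Z_l$ is $\operatorname{diag}(1/(K'\pi_l))-\one\one^\top/K'$, which is at most $\operatorname{diag}(1/(K'\pi_l))$. Kronecker products preserve the order of positive semidefinite matrices. This proves (a).

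For (b), apply (a) to $f=\one_{\{\phi=u\}}/P(\phi=u)$. It shows that $(\phi\mu)(u)/P(\phi=u)$ has mean one and variance at most $2^s\theta$. For (c), write $(\phi_l\mu)(u)=p_l(u)G_u$, where $G_u$ is the average of the product of the other factors over $\{\phi_l=u\}$. Then $G_u$ is independent of $p_l$, and by the same argument it has mean one and variance at most $2^s\theta$.
\end{proof}

\section{Lower Bounds for Matrices of Girth Six}\label{sec:six}

For a binary matrix, let $\Lambda_s$ be the largest number of columns that contain $s$ given rows.

\begin{theorem}\label{thm:six}
For integers $1\le j<d$ and $\eps>0$ there is a constant $C$ with the following property. Suppose that $A\in\{0,1\}^{m\times n}$ has column weight $d$, that $k\le m/2$, and that
\begin{equation}\label{eq:codeg}
n\ge C\,\Lambda_s\,m\,(m/k)^{s-1}\log^{j+1}(m/k)\qquad\text{for }2\le s\le j+1 .
\end{equation}
Then $\rho_k(A)=\infty$ if $d\le2j+2$, and otherwise
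\[
\rho_k(A)\ge\frac{j}{d-2-2j}-\eps .
\]
If $A$ has girth at least six, then \eqref{eq:codeg} reduces to $n\ge Cm(m/k)^j\log^{j+1}(m/k)$.
\end{theorem}

\begin{proof}
Implied constants depend only on $d$, and $\eta=1/C$. Since $\Lambda_2\ge n/m^2$, condition \eqref{eq:codeg} gives $k\ge C\log(m/k)$. Let $K$ be the largest multiple of $j$ not exceeding $k/(16\log(m/k))$. Put $D=m/K$ and $t=\lceil\log D\rceil$. Then $K\ge C/16-j$ and $D\le32(m/k)\log(m/k)\le(m/k)^6$. Hence $2tK\le k$, and
\begin{equation}\label{eq:small}
tKD^{j+1}=O(\eta n),\qquad\Lambda_smD^{s-1}=O(\eta n)\quad(2\le s\le j+1).
\end{equation}
Repeatedly delete any row with fewer than $n/(2m)$ ones, together with the columns that contain it. The number $n'$ of surviving columns is at least $n/2$. Null vectors of the surviving matrix extend by zero, so we may call this matrix $A$.

\emph{Step 1: Approximate null vectors are close to exact ones.}
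Let $W$ be the diagonal matrix of row degrees, let $Q=A^\top W^{-1}A$, and let $\Pi$ be the orthogonal projection onto the row space of $A$. The range of $Q$ is the row space, and its nonzero eigenvalues are those of $W^{-1/2}AA^\top W^{-1/2}$. Therefore
\begin{equation}\label{eq:frob}
\nm{\Pi-Q}_F^2\le\sum_{u\ne u'}\frac{(AA^\top)_{uu'}^2}{W_{uu}W_{u'u'}}\le\frac{2(d-1)\Lambda_2m^2}{n}=O(\eta K).
\end{equation}
The columns of $A^\top W^{-1}$ have $\ell_1$-norm one. Writing $\nm h_*=\sqrt{n'}\,\nm{(\Pi-Q)h}_2$, we get
\begin{equation}\label{eq:proj}
\nm{\Pi h}_1\le\nm{Ah}_1+\nm h_* .
\end{equation}

\emph{Step 2: The correction.}
Let $\Omega$ consist of the columns together with an ordering of their $d$ rows. The label of an element is its column, and $\phi_a$ is its $a$-th row. Every $\phi_a$ has the distribution $\pi(u)=W_{uu}/(dn')\ge1/(2dm)$.

Draw $\bw\in\Omega^K$ uniformly, and let $q_a$ be the empirical distribution of its $K$ values of $\phi_a$. Split these values into $j$ groups of size $K'=K/j$, and use the groups as the samples for $\phi_1,\dots,\phi_j$ in \eqref{eq:mu}. Summing over the orderings of each column gives a vector $\mu_a\in\R^{n'}$. Its mean is the uniform distribution $\nu$ on the columns.

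We have $w_L=O(D^{|L|})$. For $i\notin L$ we also have $P(\phi_L=\xi\mid\phi_i=u)\le2m\Lambda_{|L|+1}/n$. By \eqref{eq:small}, parts (b) and (c) of Lemma~\ref{lem:prod} apply with $\theta=O(\eta)$. Summing over $i\in[d]$ gives
\begin{equation}\label{eq:e1}
\E\nm{A\mu_a-jq_a-(d-j)\pi}_1=O(\sqrt\eta).
\end{equation}
Each factor $p_l/\pi_l$ in \eqref{eq:mu} has second moment $O(D)$, so
\begin{equation}\label{eq:e2}
k\,\E\nm{\mu_a}_2^2=O(kD^j/n)=O(\eta).
\end{equation}
Next, $w_L(\xi)P(\phi_L=\xi)$ equals $1/K'$ if $|L|=1$, and is $O(D^{|L|}\Lambda_{|L|}/n)=O(1/K)$ otherwise. Part (a) and the Cauchy--Schwarz inequality give $\operatorname{Var}\langle f,\mu_a\rangle=O(\nm f_2^2/(Kn'))$ for all $f\in\R^{n'}$. The same bound holds for $\one_{\bw}/K$ in place of $\mu_a$. Apply it to the rows of $\Pi-Q$ and use \eqref{eq:frob}:
\begin{equation}\label{eq:e3}
\E\nm{\mu_a-\nu}_*^2=O(\eta),\qquad\E\nm{\one_{\bw}/K-\nu}_*^2=O(\eta).
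\end{equation}
Put $\delta=\eta^{1/4}$. Let $\mathcal G$ be the set of tuples for which, for every $a$, the norms in \eqref{eq:e1} and \eqref{eq:e3} and the quantity $\sqrt k\nm{\mu_a}_2$ are at most $\delta$. By Markov's inequality, $\mathcal G$ has density at least $1/2$ when $C$ is large. On $\mathcal G$ we also have $\nm{\mu_a}_1=\nm{A\mu_a}_1/d\le1+\delta$.

\emph{Step 3: The null vector.}
Let $\alpha(\omega)$ be the indicator of the first $j+1$ rows of $\omega$. Let $\beta(\omega)$ be the indicator of the next $j+1$ rows, or of all remaining rows if there are fewer. Fix $\eps'>0$. For large $C$, Lemma~\ref{lem:walk} applies with $b=j+1$ and tolerance $\eps'$, by \eqref{eq:small}. It gives tuples $\bw_c\in\mathcal G$, with corrections $\mu_{c,a}$. Put
\[
x=\frac1{2tK}\sum_c(-1)^c\one_{\bw_c},\qquad z=\frac1{2tj}\sum_c(-1)^c\sum_{a>2j+2}\mu_{c,a}.
\]
The support $S$ of $x$ has size at most $k$, and $\nm x_1\ge1-\eps'$. If $d\le2j+2$, then $Ax=0$ and we are done.

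Otherwise, $Ax$ is the alternating average of the vectors $\sum_{a>2j+2}q_a$ belonging to the tuples $\bw_c$. The constant vectors $\pi$ and $\nu$ cancel in alternating sums. So $\nm{A(x-z)}_1$ and $\nm{x-z}_*$ are both $O(\delta)$. Moreover $\nm{z_S}_1=O(\delta)$ and $\nm z_1\le(d-2-2j)/j+O(\delta)$. By \eqref{eq:proj}, the null vector $v=(x-z)-\Pi(x-z)$ satisfies
\[
\nm{v_S}_1\ge1-\eps'-O(\delta),\qquad\nm{v_{S^c}}_1\le\frac{d-2-2j}{j}+O(\delta).
\]
Take $\eps'$ small and then $C$ large.
\end{proof}

\section{Lower Bounds for Arbitrary Sparse Matrices}\label{sec:all}

We now drop all assumptions on the positions and values of the nonzero entries. The normalization of the columns below only fixes the scale of $\Gamma$.

\begin{theorem}\label{thm:all}
For all $\eps,\Gamma>0$ there is $d_0$, and for every $d\ge d_0$ there is $D_0$, with the following property. Let $m<n\le m^2$ and $m/k\ge D_0$. Suppose that every column of $A\in\R^{m\times n}$ has at most $d$ nonzero entries and $\ell_1$-norm at most one. If basis pursuit with $A$ is $\Gamma$-robust of order $k$, then
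\[
\frac{\log(n/m)}{\log(m/k)}\le\Bigl(\frac13+\eps\Bigr)d .
\]
\end{theorem}

The new difficulty is that the $d$ rows of a column may depend on one another, so that the correction \eqref{eq:mu} disturbs rows it should leave alone. We describe this dependence by a set function on the $d$ positions. We first show that, under a growth condition, about a third of the positions can be chosen so that most other positions are nearly independent of them.

\subsection{A Lemma on Set Functions}

Let $I$ be a set of size $\ell$, and let $\lambda>1/3$. Consider a function $H$ on the nonempty subsets of $I$ with these properties:
\begin{enumerate}
\item[(H1)] $H$ is nonnegative and monotone, and $H(\{i\})\le1$ for all $i$.
\item[(H2)] $H(B\cup B')+H(B\cap B')\le H(B)+H(B')$ whenever $B\cap B'\ne\emptyset$.
\item[(H3)] For all $i\in I$ and $R\ge0$, the ball $N(i,R)=\{i':H(\{i,i'\})\le R\}$ has at most $R/\lambda$ elements.
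\end{enumerate}
Let $r(X)$ be the minimum of $\sum_BH(B)$ over all partitions of $X$ into nonempty blocks $B$, with $r(\emptyset)=0$. This is the Dilworth truncation of $H$. It is a standard fact that (H2) makes $r$ submodular on all pairs of sets \cite{Lov}. By (H1), $r$ is monotone, and each block of an optimal partition satisfies $H(B)\le|B|$. Put
\[
J(X;Y)=r(X)+r(Y)-r(X\cup Y)\ge0 .
\]

\begin{lemma}\label{lem:set}
Let $\eta>0$, and let $\ell$ be sufficiently large in terms of $\lambda$ and $\eta$. Then there is $T\subseteq I$ such that $|T|\ge(1/3-\eta)\ell$, the blocks of an optimal partition of $T$ have size at most $\eta\ell$, and
$\sum_{i\in I\setminus T}J(\{i\};T)\le\eta\ell$.
\end{lemma}

The proof uses ball growing \cite{Awe} and conditioning on a sparse random set, in the manner of the pinning lemma \cite{Mon}.

\begin{proof}
Choose $0<\delta\le\min\{\eta/78,1/34\}$ with $c:=1-(1/3+\delta)/\lambda>0$, and put $\zeta=\delta^2$. For an integer $R\ge1$, choose $R'\ge R$ with $\sum_{s>R'}\exp(-2c^2s/(3R))\le\zeta$.

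\emph{Cells.} There is $R''\ge R$, depending only on $R'$ and $\zeta$, such that $I$ splits into a set $Z$ with $|Z|\le\zeta\ell$ and \emph{cells} of size at most $R''$, with $H(\{i,i'\})>R'$ for $i,i'$ in different cells. To see this, pick an unassigned point $i$. Let $n_s$ count the unassigned points of $N(i,sR')$. Since $1\le n_s\le3sR'$ for $s\ge1$, some bounded $s$ has $n_{s+1}\le(1+\zeta)n_s$. Make the $n_s$ inner points a cell, put the other $n_{s+1}-n_s$ points in $Z$, and repeat. The cells are separated because $H(\{i,i'\})$ obeys the triangle inequality, by (H1) and (H2).

\emph{Clusters.} Let $F(R)$ be the minimum of $\sum_BH(B)$ over partitions of $I$ into sets of size at most $R$. It is nonincreasing and lies in $[0,\ell]$. Iterate the map $R\mapsto R''$ at most $\lceil1/\zeta\rceil$ times, starting from $1$. This yields $R$, bounded independently of $\ell$, with
\[
F(R)-F(R'')\le\zeta\ell .
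\]
Call the sets of a partition attaining $F(R)$ \emph{clusters}. Each has $H\le R$. Form $T$ by taking each cluster independently with probability $1/3$. Let $W_\theta$ contain each point of $I\setminus T$ independently with probability $\theta$, and let $X=T\cup W_\delta$.

If $i$ lies in a block of size $s$ of an optimal partition of $X$ or of $T$, then $|X\cap N(i,s)|\ge s$. By (H3), this count has mean at most $(1-c)s$. It is a sum of independent contributions from the clusters, and the squares of their ranges sum to at most $3sR$. By Hoeffding's inequality, the event has probability at most $\exp(-2c^2s/(3R))$. So the expected number of points of $X$ in blocks larger than $R'$ is at most $\zeta\ell$. Also, with probability tending to one as $\ell\to\infty$, no block of $T$ is larger than $\eta\ell$, and (by Chebyshev's inequality) $|T|\ge(1/3-\eta)\ell$.

\emph{The set $W_\delta$ is nearly independent of $T$.} Put $r'(Y)=\sum_Gr(Y\cap G)$, where $G$ ranges over the cells. This function is submodular, and $r\le r'+\zeta\ell$. We always have $r'(B)\le|B|$. If $H(B)\le R'$, then $B$ meets at most one cell, so $r'(B)\le H(B)$. It follows that
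\[
\E r'(X)\le\E r(X)+\zeta\ell,\qquad r'(T)+r'(I\setminus T)\le F(R),\qquad F(R'')\le r'(I)+\zeta\ell .
\]
Submodularity gives $r'(W_\delta)-r'(X)\le r'(I\setminus T)-r'(I)$. Hence
\begin{equation}\label{eq:JW}
\E J(W_\delta;T)\le\E\bigl[r'(T)+r'(I\setminus T)\bigr]-r'(I)+3\zeta\ell\le5\zeta\ell .
\end{equation}

\emph{Single points.} Fix $T$, a point $i\notin T$ and $\theta\le\delta$. Write $W=W_\theta\setminus\{i\}$. By submodularity,
\[
J(\{i\};T)\le J(\{i\};T\cup W)=J(\{i\};W)+\bigl[J(W\cup\{i\};T)-J(W;T)\bigr].
\]
The first term on the right is at most one. It vanishes unless $i$ lies in a block of size $s+1\ge2$ of an optimal partition of $W\cup\{i\}$. In that case $W$ has at least $s$ points in $N(i,s+1)$, a set of size at most $6s$. So the expectation of this term is at most $\sum_{s\ge1}(6e\delta)^s\le34\delta$. The expectations of the bracket, summed over $i\notin T$, equal $\frac{d}{d\theta}\E J(W_\theta;T)$. Average over $\theta\in[0,\delta]$ and over $T$, and use \eqref{eq:JW}:
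\[
\E\sum_{i\notin T}J(\{i\};T)\le(34\delta+5\zeta/\delta)\ell\le\eta\ell/2 .
\]
By Markov's inequality the sum is at most $\eta\ell$ with probability at least $1/2$. So some $T$ has all three properties.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}

We may assume $\eps<1$. Put $\lambda=1/3+\eps/4$ and $N=\lceil4/\eps\rceil$. Choose $\kappa>0$ and $0<\eta\le\eps/8$ such that
\begin{equation}\label{eq:const}
(1-2\kappa)(1/3+\eps)\ge1/3+3\eps/4,\qquad\eta+\Gamma(2+8/\eps)\eta<1/N .
\end{equation}
Fix $d>4/\eps$ so large that Lemma~\ref{lem:set}, with tolerance $\kappa\eta/2$, applies whenever $\ell>\eta d$. Suppose that there is a sequence of counterexamples with $m/k\to\infty$. All asymptotic notation refers to this sequence. Define
\[
M=(m/k)^{1/(1-2\kappa)},\qquad k_0=m/M,\qquad K=\lceil k_0M^\kappa\rceil,\qquad\Delta=\lceil M^{(1/3+\eps/2)d}\rceil .
\]
Then $k=k_0M^{2\kappa}$ and $m\ge n/m\ge M^{(1/3+3\eps/4)d}$. In particular, eventually
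\begin{equation}\label{eq:link}
\Delta\le k_0 .
\end{equation}
This is the only use of the assumption $n\le m^2$.

\emph{Step 1: Rounding.}
List $d$ entries of each column, including all nonzero ones, in order of decreasing modulus. Round them toward zero to multiples of $\eta/d$. There are $O(1)$ possible lists, so some set $E$ of $m\Delta$ columns has a common list. Its $i$-th entry has modulus at most $1/i$. Partition $E$ according to the row of the $i$-th entry. Refine this partition into at most $2m$ pieces of size at most $\Delta$, and let $\phi_i(e)$ be the piece containing $e$. For $h$ supported on $E$,
\begin{equation}\label{eq:round}
\nm{Ah}_1\le\eta\nm h_1+\sum_{i=1}^d\frac1i\,\nm{\phi_ih}_1 .
\end{equation}

\emph{Step 2: An extremal set of columns.}
Consider pairs $(E',I)$ with $E'\subseteq E$ and $I\subseteq\{i\in[d]:i>\eps d/4\}$ such that $|\phi_i(E')|\le k_0$ for all $i\notin I$. Choose one that maximizes $|E'|M^{-\lambda|I|}$, and put $\ell=|I|$. One admissible pair is obtained by keeping, for each $i\le\eps d/4$ in turn, the $\lfloor k_0\rfloor$ most frequent values of $\phi_i$. Each restriction loses a factor of at most $4M$. Comparison with this pair gives
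\begin{equation}\label{eq:Esize}
|E'|\ge mM^{\lambda\ell-o(1)} .
\end{equation}

Next we pass to $E''\subseteq E'$ with $|E''|\ge|E'|M^{-o(1)}$ such that, for each nonempty $B\subseteq[d]$, the nonempty fibers of $\phi_B=(\phi_i)_{i\in B}$ on $E''$ have equal sizes up to a factor $M^{o(1)}$. To do this, classify the columns by the dyadic ranges $[f_B,2f_B)$ that contain the sizes of their fibers in $E'$. The largest class has density $\theta\ge(1+\log\Delta)^{-2^d}$, and it meets at most $|E'|/f_B$ fibers of $\phi_B$. Within it, repeatedly delete any fiber of any $\phi_B$ that has fewer than $2^{-d-1}\theta f_B$ remaining columns. At least half of the class survives.

Along a subsequence, $I$ is constant and the bounded quantities $\log_M(|\phi_B(E'')|/k_0)$ converge. Call the limits $H(B)$. The function $H$ is monotone, $H(\{i\})\le1$ for all $i$, and $H(\{i\})\le0$ for $i\notin I$. A fiber of $\phi_{B\cap B'}$ contains at most $M^{H(B)-H(B\cap B')+o(1)}$ fibers of $\phi_B$, and likewise for $B'$. This gives (H2).

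To prove (H3), fix $i\in I$ and suppose that $Y=N(i,R)\subseteq I$ is nonempty. Let $w$ be the largest number of values that any $\phi_{i'}$ with $i'\in Y$ takes on one fiber of $\phi_i$ in $E''$. Then $w\le M^{R-H(\{i\})+o(1)}$, and $w\le k_0$ by \eqref{eq:link}. Keep $\lfloor k_0/w\rfloor$ fibers of $\phi_i$, or all of them if there are fewer. They contain at least $|E'|M^{-R-o(1)}$ columns, and they form an admissible pair with $I\setminus Y$. Maximality gives $\lambda|Y|\le R$, which is (H3). The case $R=0$ shows that $H(\{i\})>0$ on $I$, so (H1) holds there as well.

For $i\notin I$, the empirical distribution of $\phi_i$ on $K$ independent uniform columns of $E''$ has expected $\ell_1$-distance at most $\sqrt{k_0/K}=o(1)$ from its mean. This disposes of the case $\ell\le\eta d$. Indeed, let $x$ be half the difference of the empirical distributions of two such samples of columns. With high probability $\nm x_1=1-o(1)$, while \eqref{eq:round} gives $\nm{Ax}_1\le\eta+4\eta/\eps+o(1)$. By \eqref{eq:const}, this contradicts \eqref{eq:nec} with $z=0$. From now on $\ell>\eta d$.

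\emph{Step 3: The correction.}
Take $T$ from Lemma~\ref{lem:set} with tolerance $\kappa\eta/2$, and let $B_1,\dots,B_s$ be an optimal partition of it. Call $i\in I\setminus T$ \emph{bad} if $J(\{i\};T)>\kappa/2$. There are at most $\eta d$ bad positions.

Form the vector \eqref{eq:mu} on $E''$ from the maps $\phi_{B_1},\dots,\phi_{B_s}$, with $K'=\Theta(K)$ samples each. For nonempty $L\subseteq[s]$ write $B_L=\bigcup_{l\in L}B_l$. For the map $\phi=\phi_B$, the quantity to be bounded in Lemma~\ref{lem:prod}(b),(c) is at most $M^{\chi-\kappa+o(1)}$, where
\[
\chi=H(B)+\sum_{l\in L}H(B_l)-H(B\cup B_L).
\]
We use this in three cases.
\begin{itemize}
\item If $B=B_l$ with $l\notin L$, then $\chi\le0$, since merging blocks cannot improve an optimal partition.
\item If $B=\{i\}$ with $i\in I\setminus T$, then $\chi\le J(\{i\};T)$. To see this, partition $T\cup\{i\}$ into $\{i\}\cup B_L$ and the remaining blocks.
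\item If $B=\{i\}$ with $i\notin I$, then $\chi\le0$, since $H(\{i\})\le0$ and $H(\{i\}\cup B_L)\ge H(B_L)\ge\sum_{l\in L}H(B_l)$.
\end{itemize}
So the following holds with probability $1-o(1)$, up to errors $o(1)$ in $\ell_1$-norm. For $i\in T$, the image of the vector under $\phi_i$ is the empirical distribution of the samples used for the block of $i$. For every other $i$ that is not bad, it is the distribution $\pi_i$ of $\phi_i$ on $E''$.

Distribute the blocks among $N$ sets $T_1,\dots,T_N$, each of size at most $\ell/N+\eta\ell$. Let $\Omega=E''\times[N]$, and call the second coordinate the \emph{type}. We claim that for all but $o(1)$ of the tuples $\bw\in\Omega^K$ there is a vector $\mu\ge0$ on $E''$ such that, up to errors $o(1)$ in $\ell_1$-norm,
\begin{equation}\label{eq:marg}
\phi_i\mu=
\begin{cases}
K^{-1}\phi_i\one_{\bw^{(a)}}&\text{if }i\in T_a,\\
(1-1/N)\pi_i&\text{if $i\notin T$ and $i$ is not bad.}
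\end{cases}
\end{equation}
Here $\bw^{(a)}$ consists of the entries of $\bw$ whose type is not $a$.

To prove the claim, condition on the types. With probability $1-o(1)$, all but $o(K)$ entries can be split into $s$ equal groups in which all types are equally frequent. For each $c\in\Z/s\Z$, form \eqref{eq:mu} by using, for a block $B_l\subseteq T_a$, the entries of group $l+c$ whose type is not $a$. For fixed $c$ these samples are independent. Average over $c$ and multiply by $1-1/N$. This gives \eqref{eq:marg}. Since $T\ne\emptyset$, it also gives $\nm\mu_1=1-1/N+o(1)$.

\emph{Step 4: The contradiction.}
Let $b=\lceil\lambda\ell\rceil$. Each set $(I\setminus T)\cup T_a$ has at most $(2/3+1/N+2\eta)\ell\le2b$ elements. Split it into two sets of size at most $b$. For $\omega=(e,a)$, let $\alpha(\omega)$ and $\beta(\omega)$ be the indicators of the pairs $(i,\phi_i(e))$ with $i$ in the first and second set, respectively. There are at most $2dm$ possible pairs. With $t=\lceil\log(2dm/K)\rceil$, the bound \eqref{eq:Esize} gives
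\[
tK(2dm/K)^b\le mM^{(1-\kappa)\lambda\ell+o(1)}=o(|\Omega|).
\]
So Lemma~\ref{lem:walk} applies, with $2dm$ in place of $m$ and tolerance $\eta$. It gives tuples $\bw_1,\dots,\bw_{2t}$ that have vectors $\mu_1,\dots,\mu_{2t}$ satisfying \eqref{eq:marg}. Put
\[
x=\frac1{2tK}\sum_c(-1)^c\one_{\bw_c},\qquad z=\frac1{2t}\sum_c(-1)^c\mu_c .
\]
Since $2tK=o(k)$, the vector $x$ is $k$-sparse. Also $1-\eta\le\nm x_1\le1$ and $\nm z_1\le1-1/N+o(1)$.

We check that $\nm{\phi_i(x-z)}_1=o(1)$ whenever $i$ is not bad. For $i\in T_a$, the entries of type $a$ cancel by Lemma~\ref{lem:walk}, and the others are matched by $z$. For the remaining $i$, the second line of \eqref{eq:marg} gives $\nm{\phi_iz}_1=o(1)$. If $i\in I\setminus T$, then $\phi_ix=0$ by Lemma~\ref{lem:walk}. If $i\notin I$, then $\nm{\phi_ix}_1=o(1)$, provided that we admit to $\mathcal G$ only tuples whose empirical distribution of $\phi_i$ is within $o(1)$ of $\pi_i$. By Step 2, this excludes only $o(1)$ of the tuples.

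Each bad position contributes at most $8/(\eps d)$ to \eqref{eq:round}. Hence $\nm{A(x-z)}_1\le(2+8/\eps)\eta+o(1)$. Now \eqref{eq:nec} gives
\[
1-\eta\le1-1/N+\Gamma(2+8/\eps)\eta+o(1),
\]
which contradicts \eqref{eq:const}.\qed

\section{Basis Pursuit vs.\ Optimal Decoding}\label{sec:vs}

\begin{corollary}\label{cor:main}
Let $0<\eps<1/6$ and $\Gamma\ge4/\eps$. Let $d$ be sufficiently large, and then let $m/k$ be sufficiently large. Suppose that $m<n\le m^2$, and define $\gamma$ by \eqref{eq:gamma}.
\begin{enumerate}
\item[(a)] If $\gamma\le(1/3-2\eps)d$, there is a binary matrix $A$ of column weight $d$ such that basis pursuit with $A/d$ is $\Gamma$-robust of order $k$.
\item[(b)] If $\gamma>(1/3+\eps)d$, basis pursuit is not $\Gamma$-robust of order $k$ for any real matrix whose columns have weight at most $d$ and $\ell_1$-norm at most one.
\item[(c)] If $\gamma\le(1/2-\eps)d$, there are a binary matrix $A$ of column weight $d$ and a decoder for $A/d$ with error $O_\eps(\sigma_k(x)+\delta)$.
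\end{enumerate}
\end{corollary}

\begin{proof}
For (a), use Theorem~\ref{thm:upper} with $g=(1/3-\eps)d$. The matrix $A/d$ has $\rho\le1-3\eps$ and $\tau\le3$, so \eqref{eq:err} applies. Part (b) is Theorem~\ref{thm:all}.

For (c), use Theorem~\ref{thm:upper} with order $2k$ and $g=(1-\eps)d/2$. Then $A/d$ has $\rho,\tau=O(1/\eps)$. As in \cite{CDD}, let $\hat x$ minimize $\sigma_k$ over the vectors consistent with the data. Apply \eqref{eq:rnsp} to $\hat x-x$, with $S$ containing the $k$ largest components of each of the two vectors. This gives $\nm{\hat x-x}_1\le2(1+\rho)\sigma_k(x)+2\tau\delta$.
\end{proof}

For girth six, Theorem~\ref{thm:upper} with $g$ decreasing to $j$ and Theorem~\ref{thm:six} combine to give the following.

\begin{corollary}\label{cor:six}
Fix integers $d$ and $j$ with $1\le j<(d-2)/2$. Suppose that $m/k\to\infty$, $n=o(m^2)$, $\gamma\to j$, and $n/\bigl(m(m/k)^j\log^{j+1}(m/k)\bigr)\to\infty$. Then the minimum of $\rho_k(A)$ over binary $m\times n$ matrices of column weight $d$ and girth at least six tends to $j/(d-2-2j)$.
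\end{corollary}

In particular, let $d\in\{5,8,11,\dots\}$. The supremum of the exponents $\gamma$ at which girth-six matrices can keep $\rho_k$ bounded away from one, as $m/k\to\infty$, is exactly $(d-2)/3$.

\begin{example}
Let $n=\lfloor cm^2\rfloor$ for a small constant $c$. This is the order of size of the array code matrices in \cite{LV} at fixed column weight. For $d=5$, every binary matrix of girth six has $\rho_k\ge1-\eps$ once $k\ge C_{c,\eps}\log^2m$. Yet some of these matrices determine all $k$-sparse vectors up to $k=m^{1/3-o(1)}$. For $d=6$, some of them allow robust recovery by basis pursuit up to $k=m^{1/4-o(1)}$, whereas the condition $k<d$ certifies only $k\le5$.
\end{example}

There is also a consequence for coding. If $v$ is a real null vector of a parity check matrix, then $|v|$ lies in its fundamental cone \cite[Lemma 11]{DSV}. If $\nm{v_S}_1>\nm{v_{S^c}}_1$, then $|v|$ has negative cost when the bits in $S$ are flipped, and LP decoding fails. Take $j=\lceil(d-1)/3\rceil$ in Theorem~\ref{thm:six}. Then every LDPC code of column weight $d\ge4$ and girth at least six has an uncorrectable pattern of at most $k\le m/2$ errors under LP decoding, as soon as
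\[
n\ge Cm(m/k)^j\log^{j+1}(m/k).
\]
On the other hand, by \eqref{eq:prefix} every nonempty set of at most $k$ columns in Theorem~\ref{thm:upper} covers some row exactly once. So minimum distance greater than $k$ is attainable at every exponent below $(d-2)/2$. For $d=7$ and all $d\ge9$ we have $j<(d-2)/2$, and the gap is polynomial in $n/m$.

\section{Discussion}\label{sec:disc}

The factor three, previously an outcome of expansion arguments, is a limitation of basis pursuit itself. In the range of Theorem~\ref{thm:all}, neither real entries nor algebraic structure can improve it. This supports the case made in \cite{LV} for binary matrices: to leading order in the exponent, they are optimal among all matrices of the same column weight.

Several questions remain open. Theorem~\ref{thm:all} assumes bounded noise amplification and $n\le m^2$. For larger $n$ it can be applied to $m^2$ of the columns, but the result is then weaker than Theorem~\ref{thm:upper} would suggest. It also fixes $d$ before $m/k$ grows, so it does not address matrices with $m=O(k\log(n/k))$ rows. Theorem~\ref{thm:six} matches the upper bound only at integer exponents. At $d=3j+2$ it shows that $\rho_k$ approaches one, but not that it reaches one. Finally, the matrices of Theorem~\ref{thm:upper} are random, and we do not know explicit matrices with the same exponent.

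\end{document}
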